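# Minimizing Time-to-Rank: Tight Inapproximability for Non-Linear Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voting platform shows a user a list of $m$ alternatives, and she drags them around until the list matches her preferences. Which list should it show? Li et al. (2019) proved that if a drag over $\ell$ positions takes time between $\ell/\beta$ and $\alpha\ell$, then the expected time can be minimized within a factor $\alpha\beta+\varepsilon$ under three standard preference models. We show that this factor is optimal unless P = NP, and we determine how it depends on the number of rankings. For a preference drawn uniformly from $n\ge2$ rankings, with $n$ and $\alpha\beta>1$ fixed, the threshold is
$$\alpha\beta-\frac{\alpha\beta-1}{n}.$$
Every smaller constant factor is NP-hard, and every larger one is achievable in quasi-polynomial time. In particular, the problem with two rankings, which is trivial for linear drag times, is hard to approximate under an arbitrarily small constant deviation from linearity. The drag times in these lower bounds are not monotone. For increasing drag times we rule out every constant factor when $\alpha\beta$ and $n$ may grow with $m$.

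## 1 Introduction

Online polls often collect a ranking by letting the user rearrange a list with drag-and-drop operations. The time this takes depends on the initial order. A platform that knows something about the user can therefore save her effort by choosing that order well.

Li, Sikdar, Vaish, Wang, Xia, and Ye (2019) formalized this task as $(\mathcal D,\mathbf w)$-Recommendation. The user's ranking is drawn from a distribution $\mathcal D$, she sorts by insertion and selection steps, and a drag over $\ell$ positions takes time $\mathbf w(\ell)$. For linear $\mathbf w$ the problem is Kemeny rank aggregation, which has a polynomial-time approximation scheme (PTAS). The freedom to choose $\mathbf w$ is what distinguishes their model from Kemeny's.

For general weights, Li et al. run the PTAS as if $\mathbf w$ were linear. If $\ell/\beta\le \mathbf w(\ell)\le\alpha\ell$, this loses a factor $\kappa=\alpha\beta$ (their Theorem 6). Their algorithm never looks at $\mathbf w$, so one might expect an algorithm that does to perform much better. We determine how much better it can be.

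**Our Contributions.** We prove three results.

- *A lower bound.* For every fixed $\kappa>1$ and $n\ge2$, it is NP-hard to beat the factor $\kappa-(\kappa-1)/n$ by a constant on $n$ rankings (Theorem 1). Hence, for unrestricted $n$, the guarantee of Li et al. is optimal in each of their three preference models (Corollary 1).
- *A matching algorithm.* For fixed $n$ and $\kappa$, this factor can be approached in time $m^{O(\log^2m)}$ (Theorem 2). The lower bound therefore cannot be raised unless NP has quasi-polynomial-time algorithms.
- *Increasing weights.* Suppose that drag time is linear, plus a penalty for drags long enough to require scrolling. If the penalty and the number of rankings are unrestricted, approximation within $2^{\log^{1-\varepsilon}m}$ is NP-hard (Theorem 3).

### 1.1 Overview of Our Approach

We view the $n$ rankings as $n$ piles of the same alternatives. A recommendation, read backwards, removes the alternatives one at a time, and each removal is charged according to its height in each pile.

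In our hard instances, $\mathbf w$ gives a discount of a factor $\kappa$ near a sparse set of heights, which we call *stations*. As alternatives are removed, the piles slide past the stations like conveyor belts. The alignment of the belts with the stations encodes a coloring of a graph. If the graph is 3-colorable, almost every alternative can be removed while it is at a station in all $n$ piles. If the graph is far from 3-colorable, almost none can be removed while it is at a station in even two piles. The resulting ratio is $(1+(n-1)\kappa)/n$.

There are two obstacles. First, every alternative has to be removed, so we need a family of valid colorings that uses all local configurations equally often. Second, a recommendation can sacrifice most of the alternatives to realign the belts again and again. We use an additive-combinatorial lemma to extract a single coloring strategy from all of these alignments.

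The algorithm mirrors the lower bound. It optimizes against the true weights in one pile and pessimistically charges $\kappa\ell$ in the others.

**Applicability.** As in Li et al., the weight function is part of the input and need not be monotone. Theorem 1 uses this freedom. It shows that a better guarantee requires more than closeness to linearity, but it says nothing about increasing weights with constant $\kappa$.

**Additional Related Work.** Kemeny aggregation has a PTAS (Kenyon-Mathieu and Schudy, 2007). It is NP-hard for four rankings (Dwork et al., 2001) and, as recently shown, for three (Peters, 2026; Madarasi, 2026). Two rankings suffice for NP-hardness under matroid constraints on the output (Ando and Yokoi, 2026). Under the Ulam distance, aggregating four rankings admits no PTAS unless P = NP (Azgor et al., 2026). None of these results gives an approximation gap for time-to-rank, and we know of no published improvement on the factor $\alpha\beta$.

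Our source problem (Lemma 2) is assembled from known ideas. It is a variant of the multi-prover system of Feige (1998). It uses the symmetry of 3-colorings in the manner of Feige et al. (2002) and Chuzhoy et al. (2018). The analysis also uses the counting argument of Kővári, Sós, and Turán (1954) and correlated sampling (Broder, 1997). The summaries in our algorithm resemble the logarithmic method of Bentley and Saxe (1980).

## 2 Preliminaries

Let $A$ be a set of $m$ alternatives. We write $a\succ_\sigma b$ if the ranking $\sigma$ places $a$ ahead of $b$. The Kendall's Tau distance $\mathrm{d_{kt}}(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently.

When insertion sort turns $\sigma$ into $\tau$, it drags the alternative $a$ up by
$$\ell_{\sigma,\tau}(a)=|\{b: b\succ_\sigma a\text{ and }a\succ_\tau b\}|$$
positions. Every combination of insertion and selection steps produces the same multiset of drag lengths (Li et al., 2019, Lemma 1). Their time function can therefore be written as follows.

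**Definition 1 (Time function).** For a weight function $\mathbf w:[m-1]\to\mathbb Q_{\ge0}$, extended by $\mathbf w(0)=0$, let
$$\mathtt{time}_{\mathbf w}(\sigma,\tau)=\sum_{a\in A}\mathbf w(\ell_{\sigma,\tau}(a)).$$

**Definition 2 (Distortion).** The function $\mathbf w$ has *distortion* $\kappa$ if $\ell\le\mathbf w(\ell)\le\kappa\ell$ for all $\ell$.

A function $\mathbf w$ is $(\alpha,\beta)$-close to linear in the sense of Li et al. exactly when $\beta\mathbf w$ has distortion $\alpha\beta$. Scaling does not affect approximation ratios.

## 3 Modeling Recommendations as Removal Orders

Given rankings $\tau_1,\dots,\tau_n$, form $n$ *piles*. Pile $i$ holds all the alternatives in the order $\tau_i$, with the least preferred at the bottom. The *height* of an alternative in a pile is the number of alternatives currently below it. To *remove* an alternative is to delete it from all piles.

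Identify $\sigma$ with the process that removes its last alternative, then its second to last, and so on. When $a$ is removed, the other remaining alternatives are exactly those ahead of $a$ in $\sigma$. This gives the following lemma.

**Lemma 1.** *Each alternative $a$ is removed from pile $i$ at height $\ell_{\sigma,\tau_i}(a)$. The removal heights in pile $i$ sum to $\mathrm{d_{kt}}(\sigma,\tau_i)$, and their weights sum to $\mathtt{time}_{\mathbf w}(\sigma,\tau_i)$.*

For example, let $\tau=(a,b,c)$ and $\sigma=(c,a,b)$. Then $b,a,c$ are removed at heights $1,1,0$, and the time is $2\mathbf w(1)$.

## 4 The Recommendation Problem and Theoretical Results

**Definition 3 ($(\mathcal D,\mathbf w)$-Recommendation).** Given a distribution $\mathcal D$ over rankings and a weight function $\mathbf w$, find $\sigma$ minimizing $\mathbb E_{\tau\sim\mathcal D}[\mathtt{time}_{\mathbf w}(\sigma,\tau)]$.

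When $\mathcal D$ is uniform over $\tau_1,\dots,\tau_n$, we use the equivalent objective $\mathrm{cost}(\sigma)=\sum_i\mathtt{time}_{\mathbf w}(\sigma,\tau_i)$. Put
$$\rho_n(\kappa)=\kappa-\frac{\kappa-1}{n}.$$
Table 1 compares our results with the earlier guarantee. The proofs are in the Appendix.

| Weights | Distribution | Achievable factor | NP-hard factor |
|---|---|---|---|
| Fixed distortion $\kappa>1$ | Uniform, fixed $n\ge2$ | $\rho_n(\kappa)+\varepsilon$ in quasi-polynomial time (Theorem 2) | $\rho_n(\kappa)-\varepsilon$ (Theorem 1) |
| Fixed distortion $\kappa>1$ | Uniform, or Plackett-Luce or Mallows mixture, of any size | $\kappa+\varepsilon$ (Li et al.) | $\kappa-\varepsilon$ (Corollary 1) |
| Linear plus scrolling penalty | Uniform, any $n$ | $(1+\varepsilon)\kappa$ (Li et al.) | $2^{\log^{1-\varepsilon}m}$ (Theorem 3) |

*Table 1: Approximability of $(\mathcal D,\mathbf w)$-Recommendation with non-linear weights.*

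**Theorem 1 (Hardness of approximation).** *Fix an integer $n\ge2$, a rational $\kappa>1$, and $\varepsilon>0$. It is NP-hard to approximate $(\mathcal D,\mathbf w)$-Recommendation within $\rho_n(\kappa)-\varepsilon$ when $\mathcal D$ is uniform over $n$ rankings and $\mathbf w(\ell)\in\{\ell,\kappa\ell\}$ for every $\ell$.*

With two rankings and linear weights, either input ranking is an optimal recommendation (Li et al., 2019, Theorem 2). With distortion $\kappa$, every constant factor below $(\kappa+1)/2$ is already NP-hard. Letting $n$ grow gives the optimality of the factor $\alpha\beta$.

**Corollary 1 (Optimality of $\alpha\beta$).** *Theorem 1 also holds when $\mathcal D$ is a mixture of $n$ Plackett-Luce models or of $n$ Mallows models. If $n$ is unrestricted and P $\ne$ NP, none of the three families admits a polynomial-time $(\kappa-\varepsilon)$-approximation for weights of distortion $\kappa$.*

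The next result shows that the term $(\kappa-1)/n$ is inherent to the problem.

**Theorem 2 (Matching approximation).** *Fix $n$, $\kappa\ge1$, and $\varepsilon>0$. When $\mathcal D$ is uniform over $n$ rankings and $\mathbf w$ has distortion $\kappa$, a $(\rho_n(\kappa)+\varepsilon)$-approximation can be computed deterministically with $m^{O(\log^2m)}$ arithmetic operations.*

Finally, consider a screen that allows drags over at most $q$ positions without scrolling, and suppose that scrolling adds time $W$. The weight function $\mathbf w(\ell)=\ell+W\cdot\mathbf 1[\ell>q]$ is strictly increasing, yet some dependence on the distortion remains necessary.

**Theorem 3 (Increasing weights).** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $(\mathcal D,\mathbf w)$-Recommendation within $2^{\log^{1-\varepsilon}m}$ when $\mathcal D$ is uniform over at most $m$ rankings and $\mathbf w(\ell)=\ell+W\cdot\mathbf 1[\ell>q]$, with $q$ and $W$ part of the input. This holds even for distortion $m^3$.*

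## 5 Conclusion and Future Work

If closeness to linearity is all that is known about the weights, then treating them as linear is worst-case optimal. With $n$ rankings, one can save $(\alpha\beta-1)/n$ in quasi-polynomial time, and any larger constant saving is NP-hard.

We leave open whether the algorithm of Theorem 2 can be made polynomial. We also leave open the best factor for increasing weights when the distortion grows with $m$.

## 6 Appendix

### 6.1 Relevant Computational Problems

We rely on three published results.

**Proposition 1 (Feige et al., 2002).** *For some $\gamma>0$, it is NP-hard to distinguish 5-regular graphs that are 3-colorable (Yes graphs) from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic (No graphs).*

**Proposition 2 (Raz, 1998).** *For all $\gamma',s>0$ there is an $R$ with the following property. If a two-prover one-round game with at most six answers per prover has value at most $1-\gamma'$, then its $R$-fold parallel repetition has value at most $s$.*

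**Proposition 3 (Dinur and Safra, 2004).** *For every $\varepsilon\in(0,1)$, given a monotone AND-OR-AND formula $\Phi$, it is NP-hard to approximate the least number of true variables in a satisfying assignment within $2^{\log^{1-\varepsilon}|\Phi|}$.*

**Definition 4 (Pattern system).** A *pattern system* has $n$ parts, and part $i$ consists of the *vertices* $(i,v)$ for $v\in[\nu]$. A *port* $(i,v,u)$ is a vertex together with a label $u$ from a finite set. A *labeling* chooses one port at each vertex. A *pattern* $\pi=(\pi_1,\dots,\pi_n)$ consists of one port from each part. The system is a multiset $\Pi$ of patterns.

**Lemma 2.** *For every $n\ge2$ and $s>0$, there are a constant $b$ and a polynomial-time map from 5-regular graphs to pattern systems with the following properties. Every vertex occurs in exactly $bd$ patterns, where $d$ and $\nu$ tend to infinity with the size of the graph. Moreover:*

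1. *Any two ports from different parts occur together in at most $|\Pi|/\nu^{9/5}$ patterns.*
2. *For a Yes graph, there are labelings $f_1,\dots,f_b$ and a partition of $\Pi$ into $\Pi_1,\dots,\Pi_b$ such that $f_g$ chooses all the ports of every pattern in $\Pi_g$. Every vertex occurs in exactly $d$ patterns of each $\Pi_g$.*
3. *For a No graph, any labeling, and any $i\ne i'$, at most $sd\nu$ patterns have both $\pi_i$ and $\pi_{i'}$ chosen.*

*Proof.* In the basic game, one prover receives a random edge and returns one of its six proper colorings. The other receives a random endpoint of that edge and returns a color. They win if they agree on the endpoint. For a No graph the value is at most $1-\gamma/2$, since the second prover's strategy is a coloring. By Proposition 2, choose $R$ so that the $R$-fold game has value at most $s$.

A *seed* is an $n\times R$ array of pairs (edge, endpoint of that edge). Its $i$-th *view* shows only the endpoints in row $i$ and only the edges in the other rows. The vertices of part $i$ are the possible $i$-th views. A label gives a color to each endpoint shown and a proper coloring to each edge shown. All parts have the same number $\nu_0$ of vertices, and each view arises from $d_0=5^R2^{(n-1)R}$ seeds.

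There are $b=6^{nR}$ ways to color the edges of a seed properly, treating each entry separately. For each seed and each such coloring, create the pattern consisting of the $n$ views with their induced labels.

Suppose that $\chi$ is a proper 3-coloring of the graph. For an array $g\in S_3^{n\times R}$, color entry $(i,r)$ according to $g_{i,r}\circ\chi$. This defines a labeling $f_g$ and one pattern per seed, and these patterns form $\Pi_g$. Since $S_3$ acts simply transitively on the proper colorings of an edge, the sets $\Pi_g$ partition $\Pi$. This proves property 2, with $d_0$ in place of $d$.

Now take a No graph, a labeling, and $i\ne i'$. Every edge of a seed is shown in view $i$ or in view $i'$. So at most one pattern per seed has both ports chosen, and if there is one, the two labels agree on the endpoints in row $i$. Conditioned on the other rows, this is a win in the $R$-fold game. It therefore happens for at most $sd_0\nu_0$ seeds, which proves property 3.

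To obtain property 1, replace each vertex by $J=\nu_0^9$ clones. For each $(z_1,\dots,z_n)\in[J]^n$, take a copy of the whole system that uses the $z_i$-th clones in part $i$. Then $\nu=\nu_0^{10}$ and $d=d_0J^{n-1}$. Properties 2 and 3 follow by summing over the copies. Two ports from different parts can occur together in only a fraction $J^{-2}=\nu^{-9/5}$ of the copies. ∎

### 6.2 Additional Preliminaries

Call a set of integers *generic* if any two multisets of four of its elements with the same sum are equal. By padding, the same then holds for multisets of two elements.

Let $P$ and $Q$ be disjoint finite sets whose union is generic, and take a left and a right copy of $\mathbb Z$. For each $t\in\mathbb Z$, define two maps on $P\cup Q$, called *frames*:

- The *forward* frame sends $p\in P$ to $t+p$ on the left, and $q\in Q$ to $t+q$ on the right.
- The *backward* frame sends $q\in Q$ to $t-q$ on the left, and $p\in P$ to $t-p$ on the right.

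In both cases, $p$ and $q$ are sent to a left point $x$ and a right point $x'$ with $x-x'=p-q$. By genericity, this difference determines $p$ and $q$.

Let $X$ be a set of at most $N$ left points, and $X'$ a set of at most $N$ right points. The *trace* of a frame is the set of elements that it sends into $X$ or $X'$. A frame is *heavy* if its trace has size at least $h=3\sqrt N$.

**Lemma 3.** *(a) The traces of the heavy frames have total size at most $4N$. (b) At most $O(N^{7/4})$ pairs $(x,x')\in X\times X'$ with $x-x'\in P-Q$ fail to lie in the image of a common heavy frame.*

*Proof.* (a) A nonzero integer has at most one representation as a difference of two elements of $P\cup Q$. Any integer has at most one representation as $p+q$ with $p\in P$ and $q\in Q$. Hence the images of two distinct frames share at most one point on each side.

Take $r\le h/2+1$ heavy frames with total trace size $S\ge rh$. Inclusion-exclusion gives
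$$2N\ge S-r(r-1)\ge S/2,$$
so $S\le4N$. The value $r=\lfloor h/2\rfloor+1$ would give $S>h^2/2>4N$. There are therefore fewer heavy frames than that, and the bound applies to all of them together.

(b) Regard the pairs in question as the edges of a bipartite graph. Fix $x_1\ne x_2$ in $X$. A common neighbor $x'$ satisfies $x_1-x'=p_1-q_1$ and $x_2-x'=p_2-q_2$, so
$$x_1-x_2=(p_1-p_2)+(q_2-q_1).$$
There are three cases.

- If $q_1=q_2$, then $x_1-x_2$ determines $p_1$. Both $x_1$ and $x'$ lie in the image of the forward frame with $t=x_1-p_1$. That frame cannot be heavy, so there are fewer than $h$ such $x'$.
- If $p_1=p_2$, the same argument applies to the backward frame with $t=x_1+q_1$.
- Otherwise genericity determines all of $p_1,p_2,q_1,q_2$, so there is at most one such $x'$.

Thus $x_1$ and $x_2$ have at most $2h+1$ common neighbors. If the graph has $e$ edges, Cauchy-Schwarz gives
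$$e^2\le N\sum_{x'}\deg(x')^2\le N\big(e+N^2(2h+1)\big).$$
Hence $e=O(N^{7/4})$. ∎

### 6.3 Proof of Theorem 1

Fix $\eta\le1/(2n)$ with $1/\eta$ an integer. Set $C=6/\eta$ and $s=\eta^2/(16C^3)$, and apply Lemma 2. Asymptotic notation refers to the size of the graph tending to infinity, with $n,\kappa,\eta$, and hence $b$, fixed.

**(a) The construction**

Number the ports $1,\dots,Z$. Put $B=4Z^4+1$ and
$$c(z)=z+z^2B+z^3B^2+z^4B^3,\qquad c^*=c(Z).$$
The base-$B$ digits of a sum of four values of $c$ are the first four power sums of the arguments. These determine the multiset of arguments, so the values of $c$ form a generic set. Define
$$K=b\nu,\quad H=K(d+1),\quad \Lambda=10Hc^*,\quad \Gamma=(K+1)\Lambda,$$
$$T=K^2\Lambda/\eta,\quad M=KdT,\quad L=\eta M.$$
Note that $|\Pi|=Kd$ and $\Gamma=o(T)$.

The *offset* of a port is $p(i,v,u)=\Lambda v+c(i,v,u)$. Reducing modulo $\Lambda>4c^*$ shows that the offsets are distinct and form a generic set. The offsets at any one vertex lie among $c^*$ consecutive integers.

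There are three kinds of alternatives:

- $M$ *tests* $(\pi,t)$, for $\pi\in\Pi$ and $t\in[T]$;
- $nKT=o(M)$ *spacers* $(i,j,t)$, for $i\in[n]$, $j\in[K]$, and $t\in[T]$;
- $L$ *ballast* alternatives for each of the $n$ piles.

So $m=(1+n\eta+o(1))M\le2M$ for large graphs.

Pile $i$ has its own ballast at the bottom, then *layers* $1,\dots,T+\Gamma$ in ascending order, and finally the spacers and ballast of the other piles. Layer $x$ of pile $i$ contains the tests $(\pi,t)$ with $t+p(\pi_i)=x$ and the spacers $(i,j,x)$. Each layer holds at most $H$ alternatives. Orders not specified here are arbitrary.

Put $h_0=L$, and define the *stations* $h_1,\dots,h_K$ by
$$h_j=h_{j-1}+(j-1)(d+1)\Lambda+\Lambda/2. \tag{1}$$
A height is *cheap* if it is within $H$ of a station. Let $\mathbf w(\ell)=\ell$ for cheap $\ell$, and $\mathbf w(\ell)=\kappa\ell$ otherwise. Since $h_K-L\le K^2(d+1)\Lambda$ and $L=K^3d\Lambda$, every cheap height is at most $(1+o(1))L$. The construction takes polynomial time.

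**(b) Yes graphs**

We remove the tests and spacers in *rounds*, indexed by integers and executed in increasing order. The order within a round is arbitrary. The ballast is removed last.

For $\pi\in\Pi_g$, remove the test $(\pi,t)$ in round $t-\Lambda\nu(g-1)$.

To schedule the spacers, fix a pile $i$. Write each $j\in[K]$ as $(g-1)\nu+v$ with $g\in[b]$ and $v\in[\nu]$, and let $(i,v,u)$ be the port that $f_g$ chooses at $(i,v)$. With $y_0=0$, put
$$y_j=\Lambda j+c(i,v,u),\qquad z_j=y_j-\frac\Lambda2+(j-1)(d+1)(y_j-y_{j-1}-\Lambda).$$
We have $|y_j-y_{j-1}-\Lambda|\le c^*$ and $Hc^*=\Lambda/10$. Therefore $y_{j-1}<z_j<y_j\le\Gamma$. Remove the spacer $(i,j,t)$ in round $t-z_j$.

The contents of the layers of pile $i$ split into $H$ *streams*, one for each pattern $\pi$ and one for each spacer index $j$. A stream loses one member per round, during an interval of rounds that contains $[1,T-\Gamma]$. It has a *lead* $\lambda$, meaning that its member removed in round $r$ lies in layer $r+\lambda$. By property 2 of Lemma 2, exactly $d$ test streams have lead $y_j$ for each $j\in[K]$. The $j$-th spacer stream has lead $z_j$.

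Consider the start of a round $r\in[1,T-2\Gamma]$. A stream with lead $\lambda$ has exactly $\max(y_j-\lambda,0)$ members left below layer $r+y_j$. The total number of alternatives below that layer is therefore
$$E_j=L+d\sum_{1\le j'<j}(y_j-y_{j'})+\sum_{1\le j'\le j}(y_j-z_{j'}).$$
With $E_0=L$, the choice of $z_j$ gives
$$E_j-E_{j-1}=(j-1)(d+1)(y_j-y_{j-1})+(y_j-z_j)=(j-1)(d+1)\Lambda+\Lambda/2.$$
By (1), $E_j=h_j$.

Every test removed in round $r$ lies in one of the layers $r+y_j$. That layer holds at most $H$ alternatives, and the round removes at most $H$ alternatives from the layers of the pile. So the test is removed at a cheap height. This holds in every pile.

The tests removed in rounds $1,\dots,T-2\Gamma$ thus cost at most $(n+o(1))LM$ in total. The other tests and the spacers number $o(M)$, and each costs at most $\kappa nm=O(L)$. When the ballast is removed, all heights are below $nL$, so it costs at most $\kappa n^3L^2$. The resulting recommendation satisfies
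$$\mathrm{cost}(\sigma)\le(n+\kappa n^3\eta+o(1))\,LM. \tag{2}$$

**(c) No graphs**

Fix any removal order and two piles $i\ne i'$. Call a test *doubly cheap* if it is removed at a cheap height in both piles. We show in four steps that there are at most $(4\eta+o(1))M$ such tests.

*Step 1: Thin layers.* Cut the removal order into *windows* of $H$ consecutive removals, the last possibly shorter. Since $m\le2M\le2HT$, there are at most $2T$ windows.

A layer is *thick* for a window if it holds at least $\eta H$ alternatives when the window starts, and *thin* otherwise. Once a layer is thin, fewer than $\eta H$ further alternatives are ever removed from it. So at most
$$2\eta H(T+\Gamma)=(2\eta+o(1))M$$
tests are removed from a thin layer of pile $i$ or pile $i'$. Discard these tests.

*Step 2: Tests outside heavy frames.* Fix a window. Let $X$ be the set of thick layers of pile $i$ that, when the window starts, meet one of the height ranges $[h_j-H,h_j+2H]$, $j\in[K]$. Define $X'$ in the same way for pile $i'$. Heights drop by at most $H$ during the window. Hence the two layers of any remaining doubly cheap test of this window form a pair in $X\times X'$.

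Each range meets at most $(3H+1)/(\eta H)+2\le C$ thick layers. Thus $X$ and $X'$ have size at most $N:=CK$. Distinct ranges are at least $\Lambda/2-3H>Hc^*$ apart, while $c^*$ consecutive layers hold at most $Hc^*$ alternatives. Such layers meet at most one range, so
$$\text{any $c^*$ consecutive integers contain at most $C$ members of $X$, and likewise of $X'$.} \tag{3}$$

Apply Lemma 3, with $P$ and $Q$ the offsets of parts $i$ and $i'$, and identify ports with their offsets. The test $(\pi,t)$ lies in layers $x=t+p(\pi_i)$ and $x'=t+p(\pi_{i'})$. The pair $(x,x')$ determines $\pi_i$, $\pi_{i'}$, and $t$. By property 1 of Lemma 2, at most $|\Pi|/\nu^{9/5}$ tests share this pair.

Summing Lemma 3(b) over the windows, the number of remaining doubly cheap tests whose pair lies in no heavy frame of their window is at most
$$2T\cdot O(\nu^{7/4})\cdot|\Pi|/\nu^{9/5}=o(M).$$
Discard these too.

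*Step 3: Popular vertices.* Let $\mathcal U$ be the family of traces of heavy frames, with one member for each window and each heavy frame of that window. By Lemma 3(a),
$$\sum_{U\in\mathcal U}|U|\le 2T\cdot4N=8Cb\nu T.$$
By (3), each $U$ contains at most $C$ ports of any vertex.

Call a vertex *popular* if more than $D:=8CbT/\eta$ members of $\mathcal U$ contain one of its ports. There are at most $\eta\nu$ popular vertices, and each occurs in the patterns of $bdT$ tests. Discard these tests, which number at most $\eta M$.

*Step 4: Extracting a labeling.* Let $G$ be the number of pairs $(U,\pi)\in\mathcal U\times\Pi$ such that $\pi_i,\pi_{i'}\in U$ and neither port belongs to a popular vertex. Each remaining doubly cheap test gives such a pair. Distinct tests give distinct pairs, because the frame and the pattern determine $t$. It therefore suffices to bound $G$.

Order $\mathcal U$ uniformly at random. Each vertex takes the first member of $\mathcal U$ that contains one of its ports. It then chooses one of its ports in that member, uniformly and independently. Vertices with no such member choose arbitrarily.

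Consider a pair $(U,\pi)$ counted by $G$. At most $2D$ members of $\mathcal U$ contain a port of either of the two vertices. With probability at least $1/(2D)$, the member $U$ is the first of them. In that case $\pi_i$ and $\pi_{i'}$ are both chosen with probability at least $1/C^2$. For a fixed $\pi$, these events are disjoint for different $U$.

The expected number of patterns with both ports chosen is thus at least $G/(2DC^2)$. Property 3 of Lemma 2 gives
$$G\le2DC^2\cdot sd\nu=\frac{16C^3s}{\eta}M=\eta M.$$
Adding the four steps proves the bound $(4\eta+o(1))M$.

**(d) The gap**

Continue with a No graph and an arbitrary $\sigma$. Count the pairs (alternative, pile) for which the removal is cheap. A test that is cheap in $r$ piles contributes $r\le1+\binom r2$. By part (c), the count is at most
$$M+\binom n2(4\eta+o(1))M+n(m-M)\le(1+3n^2\eta+o(1))M.$$

Each ballast alternative lies below all the tests in its own pile and above them in another pile. Hence $\sum_i\mathrm{d_{kt}}(\sigma,\tau_i)\ge nLM$. Compared with the weight $\kappa\ell$, a cheap removal saves at most $(\kappa-1)(1+o(1))L$. Lemma 1 now gives
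$$\mathrm{cost}(\sigma)\ge\big(\kappa n-(\kappa-1)-3\kappa n^2\eta-o(1)\big)\,LM. \tag{4}$$

For small enough $\eta$ and all large enough graphs, the ratio of (4) to (2) exceeds $\rho_n(\kappa)-\varepsilon$. The theorem follows from Proposition 1. ∎

### 6.4 Proof of Corollary 1

Replace each $\tau_i$ from Section 6.3 by a mixture component of weight $1/n$.

For Plackett-Luce, give the $r$-th alternative of $\tau_i$ a parameter proportional to $m^{-2r}$. Each successive choice then picks the best remaining alternative with probability at least $1-m^{-2}$.

For Mallows, use the reference ranking $\tau_i$ and dispersion $\phi=m^{-2}$. The normalizing constant is $\prod_{r=1}^m(1+\phi+\dots+\phi^{r-1})\le(1-\phi)^{-m}$.

In both cases the parameters have polynomial bit length, and the component outputs $\tau_i$ with probability at least $1-1/m$. Every time is at most $\kappa m^2$, so expected times change by at most $\kappa m=o(LM)$. The gap between (2) and (4) survives. For the last assertion, take $n$ large enough that $(\kappa-1)/n<\varepsilon/2$. ∎

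### 6.5 Proof of Theorem 2

For $i\in[n]$, define
$$F_i(\sigma)=\mathtt{time}_{\mathbf w}(\sigma,\tau_i)+\kappa\sum_{j\ne i}\mathrm{d_{kt}}(\sigma,\tau_j).$$
Then $\mathrm{cost}(\sigma)\le F_i(\sigma)$ for every $\sigma$.

**Lemma 4.** *For fixed $n$ and $\delta\in(0,1)$, one can find with $m^{O(\log^2m)}$ operations a ranking $\sigma$ such that, for every ranking $\sigma^*$,*
$$F_i(\sigma)\le F_i(\sigma^*)+6\delta\kappa n\,\mathrm{d_{kt}}(\sigma^*,\tau_i).$$

To deduce the theorem, let $\sigma^*$ be optimal, with cost OPT. Some $i$ has $t_i:=\mathtt{time}_{\mathbf w}(\sigma^*,\tau_i)\ge\mathrm{OPT}/n$. Since $\mathrm{d_{kt}}\le\mathtt{time}_{\mathbf w}$, we have $\mathrm{d_{kt}}(\sigma^*,\tau_i)\le\mathrm{OPT}$ and
$$F_i(\sigma^*)\le t_i+\kappa(\mathrm{OPT}-t_i)\le\rho_n(\kappa)\,\mathrm{OPT}.$$
We may assume $\varepsilon<1$. Apply Lemma 4 for every $i$ with $\delta=\varepsilon/(6\kappa n)$, and return the ranking of least cost.

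*Proof of Lemma 4.* Name the alternatives $1,\dots,m$ from the bottom of $\tau_i$ to the top. Let $r_j(a)$ be the number of alternatives below $a$ in $\tau_j$. We build $\sigma$ by inserting $1,\dots,m$ into a list, in that order. The number $\ell_t$ of alternatives ahead of $t$ at its insertion equals $\ell_{\sigma,\tau_i}(t)$. Put
$$N_j(t)=|\{a<t: a\succ_\sigma t,\ r_j(a)<r_j(t)\}|.$$
The pairs on which $\sigma$ and $\tau_i$ differ are those with $a<t$ and $a\succ_\sigma t$. Such a pair contributes $+1$ to $\mathrm{d_{kt}}(\sigma,\tau_j)-\mathrm{d_{kt}}(\tau_i,\tau_j)$ if $r_j(a)<r_j(t)$, and $-1$ otherwise. Up to a constant independent of $\sigma$, the objective $F_i(\sigma)$ therefore equals
$$\sum_{t=1}^m\Big(\mathbf w(\ell_t)+\kappa\sum_{j\ne i}\big(2N_j(t)-\ell_t\big)\Big). \tag{5}$$
We will track $\ell_t$ exactly and overestimate $N_j(t)$ from a small summary of the list.

*The summary.* A *dyadic interval* is a set $I=\{e2^h+1,\dots,(e+1)2^h\}\subseteq[m]$, for integers $e,h\ge0$. It is *live* at the steps $t$ with $\min I\le t\le\max I+|I|$. At most two intervals of each length are live at any step. The binary expansion of $t-1$ partitions $[t-1]$ into a family $\mathcal I_t$ of dyadic intervals, all live at step $t$.

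Just before inserting $\min I$, the algorithm may place up to $2+\lceil\log_{1+\delta}m\rceil$ *markers* for $I$ anywhere in the list. For each marker and each $j\ne i$, it chooses up to $1+1/\delta$ *thresholds* in $\{0,\dots,m\}$. Each threshold $y$ has a *counter*, which counts the inserted $a\in I$ that are ahead of the marker and have $r_j(a)<y$. Every insertion also specifies its position relative to the markers. The markers of $I$ are deleted when $I$ is no longer live.

For $I\in\mathcal I_t$, take the least counter for $\tau_j$ among the markers of $I$ behind $t$ and their thresholds $y\ge r_j(t)$, or $\infty$ if there is none. Let $\widehat N_j(t)$ be the sum of these values over $\mathcal I_t$. Whatever markers and thresholds were chosen, $\widehat N_j(t)\ge N_j(t)$. *Charge* step $t$ the summand of (5), with $\widehat N_j(t)$ in place of $N_j(t)$.

*The dynamic program.* A state records the step and the order of the current markers. For each marker it also records its interval, its thresholds, its counters, and the number of alternatives ahead of it. This is $O(\log^2m)$ numbers of $O(\log m)$ bits each.

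The state determines the choices available at the next step, and the state and the choice determine the charge and the next state. A run of least total charge is thus a shortest path in an acyclic graph of size $m^{O(\log^2m)}$. The ranking that it builds has value (5) at most that charge.

*A run for $\sigma^*$.* For every dyadic interval $I$ and every
$$r\in\{0\}\cup\{\lfloor(1+\delta)^e\rfloor:0\le e\le\lceil\log_{1+\delta}m\rceil\},$$
put a marker into $\sigma^*$ directly ahead of the $(r+1)$-st member of $I$, or at the end if $r\ge|I|$. Let $B$ be the set of members of $I$ ahead of this marker. Its thresholds for $\tau_j$ are $m$ and every $(\lfloor\delta|B|\rfloor+1)$-th value of $r_j$ on $B$, in increasing order. Restricting this marked list to the inserted alternatives and the live markers at each step gives a valid run that builds $\sigma^*$.

Suppose that exactly $x$ members of $I\in\mathcal I_t$ are ahead of $t$. Some marker of $I$ has $x\le r\le(1+\delta)x$, and this marker is behind $t$. Let $y$ be its least threshold with $y\ge r_j(t)$. At most $\delta|B|\le2\delta x$ members $a$ of $B$ satisfy $r_j(t)\le r_j(a)<y$, and at most $\delta x$ members of $B$ are behind $t$. So the counter exceeds the contribution of $I$ to $N_j(t)$ by at most $3\delta x$.

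Summing over $\mathcal I_t$ gives $\widehat N_j(t)\le N_j(t)+3\delta\ell_t$. The total charge of this run thus exceeds the value (5) of $\sigma^*$ by at most
$$6\delta\kappa n\sum_t\ell_t=6\delta\kappa n\,\mathrm{d_{kt}}(\sigma^*,\tau_i).\qquad∎$$

### 6.6 Proof of Theorem 3

Let $\Phi$ be an AND of *clauses*, each of which is an OR of *terms*. A term is a nonempty set of variables that must all be true. We may assume that there are $N\ge3$ variables. Let $r^*\ge1$ be the least size of a satisfying set of variables.

By duplicating terms, give every clause exactly $q\ge N$ terms. Put $n=(q+1)N$, and repeat every clause $nN$ times. Write $S_{e,1},\dots,S_{e,q}$ for the terms of clause $e\in[E]$, and let $S_{e,0}$ be the set of all variables.

The alternatives are the variables, together with a *group* $\{a_{e,0},\dots,a_{e,q}\}$ for each clause $e$. For each $c\in\{0,\dots,q\}$ and each variable $x$, there is a pile $(c,x)$. From bottom to top, it contains $x$, then groups $1,\dots,E$, then the other variables. The top member of group $e$ is $a_{e,c}$ if $x\in S_{e,c}$, and $a_{e,0}$ otherwise. The remaining orders are arbitrary, and can be chosen to make the $n$ rankings distinct.

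Set $W=nm^2$. Since $n\le m$, the function $\mathbf w$ has distortion $m^3$. Call a pair (alternative, pile) *long* if the removal height exceeds $q$. A recommendation with $\lambda$ long pairs has cost between $W\lambda$ and $W(\lambda+1)$.

*From an assignment to a recommendation.* First remove a satisfying set of $r^*$ variables, which creates at most $nr^*$ long pairs. Then remove the groups in increasing order, beginning group $e$ with an $a_{e,c}$ such that $c\ge1$ and $S_{e,c}$ is satisfied.

In pile $(c',x)$, this alternative has height above $q$ only if it is the top of its group and $x$ is still present. The first condition forces $c'=c$ and $x\in S_{e,c}$, so $x$ has already been removed. The other members of the group are removed at heights at most $q$, and so are the leftover variables at the end. The optimal cost is therefore at most $2Wnr^*$.

*From a recommendation to an assignment.* Suppose that a recommendation has $\lambda$ long pairs. Let $X$ be the set of variables removed while some group is still intact. When $x\in X$ is removed, an intact group lies below it in every pile $(c,x')$ with $x'\ne x$. Hence $\lambda\ge n|X|/2$.

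If $X$ does not satisfy $\Phi$, it fails at least $nN$ clauses. For each such clause $e$, let $a_{e,c}$ be the first member of its group to be removed, and pick $x\in S_{e,c}\setminus X$. The variable $x$ is still present at that moment, so $a_{e,c}$ has height at least $q+1$ in pile $(c,x)$. Hence $\lambda\ge nN$.

Thus either $X$ or the set of all variables is a satisfying set of size at most $2\lambda/n$. A $\rho$-approximate recommendation has $\lambda\le2\rho nr^*$, and so yields a satisfying set of size at most $4\rho r^*$. Since $m$ is polynomial in $|\Phi|$, the theorem follows from Proposition 3 applied with $\varepsilon/2$. ∎
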